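# Score-Based ADMM at a Constant Step Size: Nonconvex Convergence, a Sharp Threshold, and the Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play ADMM with the stochastic AC-DC denoiser of Shrestha and Fu (2026) is run with a constant penalty in practice. Its convergence theory has two gaps: i) a constant penalty is covered only for strongly convex losses, and ii) the limit is not identified. We address both, for the unmodified algorithm with finitely many Langevin steps. First, for every constant penalty and for nonconvex, nonsmooth losses, bounded runs become stationary almost surely under annealing. Second, convergence of the iterates is governed by one explicit sequence $h_k$ of denoiser strengths. If $\sum_k h_k<\infty$, bounded runs converge to a single fixed point for convex losses and for nonconvex Morse–Bott losses, and this condition is sharp. Third, if $\sum_k h_k=\infty$, then for least-squares and dissipative Morse–Bott losses the iterates converge in law to an explicit measure on a manifold of local minimizers. This measure is a tempered prior times a function of the Hessian. For linear problems a suitable schedule gives the exact posterior, and hence a recovery guarantee.

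## 1 Introduction

An inverse problem asks for a signal that the measurements do not determine, so a solver needs a prior. Plug-and-play (PnP) methods supply one by calling a denoiser inside a splitting scheme such as ADMM (Venkatakrishnan et al., 2013).

Diffusion models provide strong denoisers, but they expect Gaussian noise at their input. Shrestha and Fu (2026) therefore introduced the AC-DC denoiser, which adds noise, runs conditional Langevin steps, and then applies Tweedie's formula. Their Theorem 2 gives high-probability convergence to a ball for a strongly convex loss and a restricted constant penalty. Their Theorem 3 drops convexity but increases the penalty adaptively.

**Challenges.** Those authors leave open both convergence at a constant step size for nonconvex losses and recoverability. Their contraction argument needs strong convexity, which fails in every underdetermined linear problem. The usual nonconvex ADMM argument needs the denoiser to be a proximal map, and AC-DC is random. Its noise also accumulates along directions that the measurements do not see.

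**Contributions.** We keep the algorithm and change the analysis.

▶ *Stationarity at any constant step size.* Theorem 1 requires no convexity or smoothness of the loss, no condition on the penalty, and no mixing of the Langevin steps. The score network only needs linear growth.

▶ *A sharp threshold.* Theorem 2 gives almost sure convergence to one point when the denoiser strengths are summable. It also shows that underdetermined linear problems diverge almost surely otherwise, under any penalty rule.

▶ *The limit law.* Theorem 3 identifies the limiting distribution in the non-summable regime, including for nonconvex losses. Corollary 1 turns it into a recovery bound for linear problems.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\partial$ for the limiting subdifferential. A point $x$ is critical if $0\in\partial\ell(x)$. The constants $c,C>0$ do not depend on $k$ and may change between lines.

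## 2 Background

**Inverse Problems.** Given $y=\mathcal A(x)+\xi$ with $x\in\mathbb R^d$, let $\ell(x)$ be the data-fidelity loss. It may include constraints.

**ADMM-PnP.** Fix $\rho>0$. Put $f=\ell/\rho$ and $\mathrm{Prox}(w)=\arg\min_x\{f(x)+\frac12|x-w|^2\}$, with ties broken measurably. From a deterministic $(z_1,u_1)$, iterate

$$x_k\in\mathrm{Prox}(z_k-u_k),\quad t_k=x_k+u_k,\quad z_{k+1}=D_k(t_k),\quad u_{k+1}=t_k-z_{k+1}.\tag{1}$$

**The AC-DC Denoiser.** Let $s(w,\sigma)$ be the score network. With fresh independent standard Gaussian vectors $\gamma,\gamma_0,\gamma_1,\dots$, the denoiser computes

$$\begin{aligned}
\text{AC:}\quad&w_0=t+\sigma_k\gamma,\\
\text{DC:}\quad&w_{j+1}=w_j+\eta_k\big(\tau_k^{-2}(w_0-w_j)+s(w_j,\sigma_k)\big)+\sqrt{2\eta_k}\,\gamma_j\quad(0\le j<J),\\
\text{Tweedie:}\quad&D_k(t)=w_J+\sigma_k^2\,s(w_J,\sigma_k).
\end{aligned}$$

Here $\tau_k$ is the parameter $\sigma_{\boldsymbol s^{(k)}}$ of Shrestha and Fu. The schedules are deterministic, with $\sigma_k>0$ and $0<\eta_k\le\tau_k^2$. The integer $J\ge0$ is arbitrary and may depend on $k$.

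## 3 Proposed Approach

We reduce the denoiser to two scalars and ADMM to a perturbed proximal point method.

**Assumption 1 (Loss).** The function $\ell:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below.

**Assumption 2 (Score growth).** The map $s$ is measurable, and $|s(w,\sigma_k)|\le M(1+|w|)$ for all $w$ and $k$.

The next assumption is needed only to identify the limit law.

**Assumption 3 (Score consistency).** The data density $p$ is positive and $C^\infty$, and $s_0=\nabla\log p$ is $M_0$-Lipschitz. Moreover, $\sup_w|s(w,\sigma)-s_0(w)|/(1+|w|)\to0$ as $\sigma\to0$.

If $s_0$ is $M_0$-Lipschitz and $2M_0\sigma_k^2\le1$, the exact score satisfies both conditions on $s$ (Lemma 2).

**Strength and Variance of the Denoiser.** With $a_k=1-\eta_k/\tau_k^2\in[0,1)$, define

$$h_k=\sigma_k^2+\eta_k\sum_{j=0}^{J-1}a_k^j,\qquad v_k=\sigma_k^2+2\eta_k\sum_{j=0}^{J-1}a_k^{2j}.$$

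Then $h_k\le\sigma_k^2+\min\{J\eta_k,\tau_k^2\}$. The identity $\sum_{j<J}a^{2j}=\frac{1+a^J}{1+a}\sum_{j<J}a^j$ gives $h_k\le v_k\le2h_k$.

Let $r_k=D_k(t_k)-t_k$, and let $\mathcal F_k$ be generated by the randomness in $D_1,\dots,D_{k-1}$. Write $\mathbb E_k$ and $\|\cdot\|_{q,k}$ for the expectation and the $L^q$ norm conditional on $\mathcal F_k$. All events below belong to $\sigma(\bigcup_k\mathcal F_k)$.

**Lemma 1.** *Under Assumption 2, there are $\mathcal F_{k+1}$-measurable $\zeta_k\sim\mathcal N(0,v_kI)$, independent of $\mathcal F_k$, such that $(r_k-\zeta_k)/h_k$ is a weighted average of values of $s(\cdot,\sigma_k)$. Moreover:*

*(a) If $2Mh_k\le1$ and $q\ge2$, then*
$$\|r_k\|_{q,k}\le2\sqrt{2dqh_k}+2Mh_k(1+|t_k|),\qquad\|r_k-\zeta_k\|_{2,k}\le Ch_k(1+|t_k|).$$

*(b) If $h_k\log k\to0$, then $|r_k|/(1+|t_k|)\to0$ almost surely.*

*(c) If $h_k\to0$ and Assumption 3 holds, then $\|r_k-\zeta_k-h_ks_0(t_k)\|_{2,k}\le o(h_k)(1+|t_k|)$, where $o(h_k)$ is deterministic.*

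Appendix A proves the lemma. It also covers the idealized DC step that reaches its stationary distribution, for which $h_k=v_k=\sigma_k^2+\tau_k^2$.

**Eliminating the Dual Variable.** By (1), $u_{k+1}=-r_k$. Set $r_0=-u_1$, $e_k=2r_k-r_{k-1}$ and $g_k=z_k-u_k-x_k$. Then $g_k\in\partial f(x_k)$. The next input of $\mathrm{Prox}$ is $t_k+2r_k=x_k+e_k$, so

$$x_{k+1}=x_k+e_k-g_{k+1},\qquad t_{k+1}=t_k+r_k-g_{k+1}.\tag{2}$$

Comparing the minimizer $x_{k+1}$ with the candidate $x_k$ gives, on every sample path,

$$f(x_{k+1})+\tfrac12|g_{k+1}|^2\le f(x_k)+\tfrac12|e_k|^2.\tag{3}$$

This inequality holds for every $\rho>0$, and it takes the place of contraction.

## 4 Convergence Analysis

### 4.1 Stationarity without Convexity of $\ell$

**Definition 1 (Dissipativity).** A function $\ell$ is dissipative if $\langle g,x\rangle\ge c|x|^2-C$ for all $x$ and all $g\in\partial\ell(x)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\rho>0$ be any constant.*

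*(a) (**Any schedule**) If $|s|\le L$, then for every $K\ge1$,*
$$\frac1K\sum_{k=2}^{K+1}\mathbb E\,\mathrm{dist}^2(0,\partial\ell(x_k))\le\frac{2\rho(\ell(x_1)-\inf\ell)+3\rho^2|u_1|^2}{K}+\frac{9\rho^2}{K}\sum_{k=1}^K\big(\sqrt{2dh_k}+Lh_k\big)^2.$$

*(b) (**Stationarity**) Suppose $h_k\log k\to0$ and the critical values of $\ell$ contain no interval. Almost surely on the event that $(x_k)$ is bounded, $\ell(x_k)$ converges,*
$$u_k\to0,\qquad x_k-z_k\to0,\qquad x_{k+1}-x_k\to0,\qquad\mathrm{dist}(0,\partial\ell(x_k))\to0,$$
*and every cluster point $\bar x$ satisfies $\bar x\in\mathrm{Prox}(\bar x)$. In particular, $\bar x$ is critical.*

*(c) (**Boundedness**) If $h_k\log k\to0$ and $\ell$ is dissipative or has bounded domain, then $(x_k)$ is almost surely bounded.*

See Appendix B for the proof. The condition on critical values holds for convex losses, for $C^\infty$ losses by Sard's theorem, and for semialgebraic losses (Bolte et al., 2007).

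Part (a) covers schedules with a noise floor. No pathwise ball statement is possible there: for constant $h_k$ and bounded $s$, the vectors $\zeta_k$, and hence $u_k$, are almost surely unbounded.

In part (b) the denoiser tends to the identity, so stationarity refers to $\ell$ alone. The prior acts by selecting among the critical points, as Section 4.3 shows.

### 4.2 Fixed-Point Convergence and Its Threshold

**Definition 2 (Morse–Bott point).** The loss is Morse–Bott at a critical point $\bar x$ if, near $\bar x$, it is $C^\infty$ and its critical set is a smooth submanifold whose tangent space at each point $m$ is $\ker\nabla^2\ell(m)$.

This allows continua of solutions and saddles.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. In (a) and (b), let $\rho>0$ be any constant, and assume $\sum_kh_k<\infty$ and $\sup_kkh_k<\infty$.*

*(a) (**Summability**) We have*
$$\mathbb E\sum_k\big(\mathrm{dist}^2(0,\partial\ell(x_k))+|x_{k+1}-x_k|^2+|u_k|^2\big)<\infty.$$

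*(b) (**Convergence**) Almost surely, $(x_k,z_k,u_k)\to(\bar x,\bar x,0)$ for some $\bar x\in\mathrm{Prox}(\bar x)$ whenever one of the following holds:*

1. *$\ell$ is convex and has a minimizer;*
2. *$(x_k)$ has a cluster point at which $\ell$ is Morse–Bott;*
3. *$(x_k)$ has a cluster point, $\ell$ is semialgebraic or real analytic, and $h_k=O(k^{-\beta})$ for some $\beta>2$.*

*(c) (**Sharpness**) Suppose instead that $\sum_kh_k=\infty$ and $h_k\log k\to0$. If $\ell$ is invariant under translations along some line, then $(x_k)$ almost surely does not converge. This remains true if $\rho$ in (1) is replaced by adaptively chosen $\rho_k>0$.*

Appendix C contains the proof. For nonincreasing $h_k$, the condition $\sup_kkh_k<\infty$ follows from summability. In cases 1 and 2 the perturbations, which have size $\sqrt{h_k}$, need not be summable.

Part (c) applies to every loss that depends only on $Ax$ with $\ker A\ne\{0\}$. It also bears on Theorem 3(b) of Shrestha and Fu, whose schedules include $\sigma_k^2=\tau_k^2=c/k$. Their proof aims at showing that successive differences vanish. For such schedules this does not yield convergence of the sequence, even when the score and $\nabla\ell$ are bounded.

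### 4.3 Convergence in Law beyond the Threshold

We consider two settings.

- **(L)** $\ell(x)=\frac12|Ax-y|^2$ with any matrix $A$ and any $\rho>0$, and $-\log p$ is dissipative. Let $S=\arg\min\ell$, and let $\mathcal E_S$ be the sure event.
- **(N)** $\ell$ is $C^\infty$, dissipative and Morse–Bott at every critical point, and $\nabla^2\ell\succeq-\kappa I$ with $\kappa<\rho$. For a connected component $S$ of the critical set, let $\mathcal E_S=\{\mathrm{dist}(x_k,S)\to0\}$.

Neither setting requires $p$ to be log-concave.

**Theorem 3.** *Suppose Assumptions 1–3 and either (L) or (N) hold. Assume $h_k\log k\to0$, $\sum_kh_k=\infty$ and $v_k/(2h_k)\to T$, so that $T\in[\frac12,1]$.*

*(a) (**Selection**) The critical set has finitely many components. Almost surely, $\mathcal E_S$ occurs for a component $S$ consisting of local minimizers.*

*(b) (**Limit law**) Let $S$ be such a component, and let $\mathcal E\subseteq\mathcal E_S$ have positive probability. Conditionally on $\mathcal E$, the law of $x_k$ converges weakly to*
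$$\pi_S(dm)\;\propto\;p(m)^{1/T}\prod_i\chi\!\Big(\frac{\lambda_i(m)}\rho\Big)\,\mathrm{vol}_S(dm),\qquad\chi(a)=\frac{(2+a)^{9/2}}{a^{1/2}(1+a)^4},\tag{4}$$
*where the $\lambda_i(m)$ are the nonzero eigenvalues of $\nabla^2\ell(m)$.*

*(c) (**Recurrence**) Almost surely on $\mathcal E_S$, every point of $S$ is a cluster point of $(x_k)$.*

The proof is in Appendix D. Theorems 2 and 3 together give a dichotomy. Assume (L) or (N) with no isolated local minimizer, and take $h_k=o(1/\log k)$ nonincreasing with $v_k/h_k$ convergent. Then, under Assumptions 1–3,

$$\Pr\big((x_k)\text{ converges}\big)=\begin{cases}1&\text{if }\sum_kh_k<\infty,\\0&\text{if }\sum_kh_k=\infty.\end{cases}$$

Formula (4) also shows that the DC stage sets the temperature. If DC is omitted or run to stationarity, then $T=\frac12$ and the algorithm samples the *squared* prior. If $\sigma_k^2\ll J\eta_k\ll\tau_k^2$, then $T=1$.

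**Corollary 1 (Recovery).** *Let $x_\natural\sim p$ and $y=Ax_\natural$. Under the hypotheses of Theorem 3 in setting (L) with $T=1$, the law of $x_k$ given $y$ converges to the posterior of $x_\natural$. For every $\varepsilon>0$,*
$$\limsup_k\Pr(|x_k-x_\natural|\ge2\varepsilon)\le2\inf_{\hat x}\Pr(|\hat x(y)-x_\natural|\ge\varepsilon),$$
*where the infimum is over all estimators.*

For $y=Ax_\natural+\xi$ with independent nondegenerate Gaussian $\xi$, run the algorithm on the pair $(x,\xi)$ with operator $[A\ \ I]$. The product prior meets the same assumptions, so the first block converges to the noisy posterior and obeys the same bound.

## 5 Related Works

The closest work is Shrestha and Fu (2026), which builds on Ryu et al. (2019) for constant penalties and on Chan et al. (2017) for increasing ones. Sommerhoff and Moeller (2026) analyze ADMM with a renoise-denoise prior at a constant penalty. Their guarantee needs a strongly convex loss and concerns the mean of the random denoiser. Park et al. (2023) allow nonconvex losses, for a fixed, deterministic, exact MMSE denoiser and a restricted step size.

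Hurault (2026) treats annealed primal PnP methods with smooth losses, conservative or proximal denoisers, and a positive terminal noise level. For noise-injected proximal gradient, he proves almost sure stationarity when the noise amplitudes are square summable. His point-convergence results concern the deterministic methods. His objective, like that of Park et al., retains a regularizer, so those results and ours cover different regimes.

Hyvärinen (2024) observed that adding noise and then half-denoising is a Langevin step, which anticipates the temperature in (4). Kadkhodaie and Simoncelli (2021) use denoisers to sample under linear constraints. Finite-horizon diffusion limits on manifolds of equilibria are due to Katzenberger (1991), and were applied to noisy gradient descent by Li et al. (2022) and Shalova et al. (2024). Theorem 3 concerns the last iterate of a single annealed ADMM run and gives its law in closed form. As $\rho\to\infty$, the Hessian weight in (4) becomes proportional to the Laplace factor $\prod_i\lambda_i^{-1/2}$ of Hwang (1980).

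Several of our tools are borrowed. Perturbed test functions are classical (Kushner, 1984). The comparison with a semigroup over time windows follows Benaïm et al. (2017), and saddle avoidance by noise goes back to Pemantle (1990). Case 3 of Theorem 2 adapts the Łojasiewicz method (Attouch et al., 2010), with error tails as in Li et al. (2021). The step from posterior sampling to recovery is that of Jalal et al. (2021).

## 6 Examples

**Inpainting and Super-Resolution.** These have least-squares losses with $\ker A\ne\{0\}$. Shrestha and Fu use $J=10$, $\eta_k=5\cdot10^{-4}\sigma_k$ and $\tau_k^2=0.01/\sigma_k$. If this rule is continued with $\sigma_k=1/k$, then $\sum_kh_k=\infty$ and $T=1$, as Corollary 1 requires. With $\sigma_k=k^{-2}$, the iterates converge to a point by Theorem 2.

**Phase Retrieval.** Fourier intensities without oversampling give $\ell(x)=\sum_i(|P_ix|^2-y_i)^2$, where the $P_i$ are orthogonal projectors summing to $I$. If all $y_i>0$, each summand has a nondegenerate maximum at $P_ix=0$ and a Morse–Bott sphere of minimizers. Thus (N) holds for $\rho>4\max_iy_i$. Under Theorem 3 the iterates approach the global minimizers almost surely. Their limit law on the selected component is proportional to $p^{1/T}$.

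**Nonsmooth Losses.** Amplitude-based phase retrieval and clipped (HDR) measurements give semialgebraic losses. With a box constraint on the pixels, Theorem 1 and case 3 of Theorem 2 apply for every $\rho>0$.

## 7 Conclusion

ADMM with the AC-DC denoiser needs neither strong convexity nor an increasing penalty. In the settings of Section 4.3, it converges to a point when the denoiser strengths are summable, and otherwise it samples the measure (4).

**Limitations.** The $x$-update is assumed exact. For degenerate semialgebraic losses, point convergence is proved for $h_k=O(k^{-\beta})$ with $\beta>2$, and the range $1<\beta\le2$ remains open. Theorem 3 needs an asymptotically exact score, gives no rate, and does not determine the probabilities of the different components. At a positive noise floor we prove only Theorem 1(a).

## A Preliminaries

### A.1 Proof of Lemma 1

Drop the index $k$. The DC recursion reads $w_{j+1}-w_0=a(w_j-w_0)+\eta s(w_j,\sigma)+\sqrt{2\eta}\,\gamma_j$. Hence

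$$w_j-t=\Big[\sigma\gamma+\sqrt{2\eta}\sum_{i<j}a^{j-1-i}\gamma_i\Big]+\eta\sum_{i<j}a^{j-1-i}s(w_i,\sigma).$$

Let $\zeta$ be the bracket for $j=J$, which has covariance $vI$. After the Tweedie step, $r-\zeta$ is a nonnegative combination of the $s(w_j,\sigma)$ with total weight $h$.

(a) Let $\mu$ be the largest conditional $L^q$ norm among $w_0-t,\dots,w_J-t$ and $r$. It is finite by Assumption 2. Each of these vectors is a Gaussian with covariance at most $2hI$, plus scores of total weight at most $h$. Since $\|\gamma\|_q\le\sqrt{dq}$,

$$\mu\le\sqrt{2dqh}+Mh(1+|t|+\mu).$$

Absorbing $Mh\mu\le\mu/2$ gives the first bound. The second follows from $\|r-\zeta\|_2\le Mh(1+|t|+\mu)$ with $q=2$.

(b) Take $q=2\log k$. By Markov's inequality, $|r_k|$ exceeds $\mathrm e$ times the first bound in (a) with probability at most $k^{-2}$. The Borel–Cantelli lemma gives the claim.

(c) For $q=2$ we have $\mu=o(1)(1+|t|)$. Therefore
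$$\|s(w_j,\sigma)-s_0(t)\|_2\le o(1)(1+|t|+\mu)+M_0\mu=o(1)(1+|t|).$$
Sum these bounds with the weights. ∎

**Remark (Stationary DC).** Suppose $s$ is the exact score and DC returns a draw from its target. Given $w_0$, realize this draw as $Y_0$, where $(Y_\nu)_{\nu\le0}$ is the stationary Langevin diffusion for that target, driven by a Brownian motion $W$. Variation of constants gives

$$Y_0-w_0=\sqrt2\int_{-\infty}^0\mathrm e^{\nu/\tau^2}dW_\nu+\int_{-\infty}^0\mathrm e^{\nu/\tau^2}s(Y_\nu,\sigma)\,d\nu.$$

The first term is $\mathcal N(0,\tau^2I)$ given $w_0$. The second has total weight $\tau^2$, and every $Y_\nu$ has the law of $Y_0$. So the proof above applies with $h=v=\sigma^2+\tau^2$. Our theorems use the denoiser only through Lemma 1, and thus hold for this variant when $2Mh_k\le1$ for all $k$.

### A.2 Supporting Lemmas

**Lemma 2 (Exact score).** *Let $s_0=\nabla\log p$ be $M_0$-Lipschitz, let $p_\sigma=p*\mathcal N(0,\sigma^2I)$, and suppose $2M_0\sigma^2\le1$. Then*
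$$|\nabla\log p_\sigma(w)-s_0(w)|\le M_0\big(\sigma\sqrt{2d}+2\sigma^2|s_0(w)|\big).$$

*Proof.* Let $X$ have the strongly log-concave density proportional to $p(x)\mathrm e^{-|x-w|^2/(2\sigma^2)}$, and put $\mu^2=\mathbb E|X-w|^2$. Integration by parts gives $\nabla\log p_\sigma(w)=\mathbb Es_0(X)$ and
$$\mu^2/\sigma^2=d+\mathbb E\langle X-w,s_0(X)\rangle\le d+\mu|s_0(w)|+M_0\mu^2.$$
Hence $\mu\le\sigma\sqrt{2d}+2\sigma^2|s_0(w)|$. Finally, $|\mathbb Es_0(X)-s_0(w)|\le M_0\mu$. ∎

**Lemma 3 (Cluster points).** *If $x_k\to\bar x$ and $g_k\to0$ along a subsequence, then $f(x_k)\to f(\bar x)$ along it, and $\bar x\in\mathrm{Prox}(\bar x)$.*

*Proof.* For every $x$ we have $f(x_k)+\frac12|g_k|^2\le f(x)+\frac12|x-x_k-g_k|^2$. Lower semicontinuity gives $f(\bar x)\le f(x)+\frac12|x-\bar x|^2$. Taking $x=\bar x$ in the first inequality gives $\limsup f(x_k)\le f(\bar x)$. ∎

**Lemma 4 (Exit).** *Let $\sum_kh_k=\infty$, let $O$ be open, and let $\Phi$ be bounded and measurable. Suppose $\mathbb E_k\Phi(t_{k+1})-\Phi(t_k)\ge h_k/4$ on $\{t_k\in O\}$ for all $k\ge k_0$. Then almost surely $t_k\notin O$ for infinitely many $k$.*

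*Proof.* For $i\ge k_0$, let $k^*$ be the first $k\ge i$ with $t_k\notin O$. Optional stopping and monotone convergence give $\mathbb E\sum_{i\le k<k^*}h_k\le8\sup|\Phi|$. Hence $k^*<\infty$ almost surely. ∎

## B Proof of Theorem 1

**Part (a).** We have $|e_k|^2\le6|r_k|^2+3|r_{k-1}|^2$. Summing (3) gives

$$\sum_{k=1}^K|g_{k+1}|^2\le2(f(x_1)-\inf f)+3|u_1|^2+9\sum_{k=1}^K|r_k|^2.\tag{5}$$

By Lemma 1, $|r_k-\zeta_k|\le Lh_k$, so $\mathbb E|r_k|^2\le(\sqrt{2dh_k}+Lh_k)^2$. The claim follows because $\rho g_k\in\partial\ell(x_k)$.

For later use, note that (2), (5) and Assumption 2 imply by induction that each iterate has finite moments. So the estimates of Lemma 1 are needed only for large $k$.

**Part (b).** Fix a bounded path on which Lemma 1(b) holds. Then $|r_k|\le o(1)(1+|x_k|+|r_{k-1}|)$, which forces $r_k\to0$ and $e_k\to0$. The values $f(x_k)$ are bounded, since $f(x_{k+1})\le f(x_1)+\frac12|x_1-x_k-e_k|^2$.

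Suppose $f(x_k)$ does not converge. Choose a noncritical value $\bar f$ strictly between its lower and upper limits. For infinitely many $k$ we have $f(x_k)\le\bar f<f(x_{k+1})$. For these $k$, (3) gives

$$0<f(x_{k+1})-\bar f+\tfrac12|g_{k+1}|^2\le\tfrac12|e_k|^2\to0.$$

Along a convergent subsequence, Lemma 3 yields a critical point with value $\bar f$, a contradiction.

Thus $f(x_k)$ converges, and (3) gives $g_k\to0$. The remaining claims follow from (2), Lemma 3, and the identities $u_k=-r_{k-1}$ and $z_k-x_k=u_k+g_k$.

**Part (c).** The case of a bounded domain is immediate. If $\ell$ is dissipative, take the inner product of $x_{k+1}+g_{k+1}=t_k+2r_k$ with $x_{k+1}$. This gives $|x_{k+1}|\le\alpha|t_k+2r_k|+C$ with $\alpha=\rho/(\rho+c)<1$. Since $t_{k+1}=x_{k+1}-r_k$, Lemma 1(b) gives $|t_{k+1}|\le(\alpha+o(1))|t_k|+C$ for large $k$. Hence $t_k$, $r_k$ and $x_k$ are bounded. ∎

## C Proof of Theorem 2

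### C.1 Part (a)

Let $Z_k=1+\sum_{j=0}^k\mathbb E|r_j|^2$. By (2), (5) and Cauchy–Schwarz, $\mathbb E|x_k-x_1|^2\le CkZ_{k-1}$. Hence $\mathbb E|t_k|^2\le CkZ_{k-1}$. For large $k$, Lemma 1(a) gives

$$\mathbb E|r_k|^2\le Ch_k+Ckh_k^2Z_{k-1}\le Ch_kZ_{k-1}.$$

So $Z_k\le(1+Ch_k)Z_{k-1}$. Therefore $(Z_k)$ is bounded, and

$$\mathbb E|r_k|^2\le Ch_k.\tag{6}$$

By (5), $\mathbb E\sum_k(|r_k|^2+|g_k|^2)<\infty$. Together with (2), this proves (a).

Consequently, almost surely, $r_k\to0$ and $g_k\to0$, the sequences $(x_k)$ and $(t_k)$ have the same cluster points, and Lemma 3 applies to each of them. For (b), it suffices to show that one of the two sequences converges.

### C.2 Part (b)

**Case 1.** Let $x^*$ be a minimizer. The reflection $2\,\mathrm{Prox}-I$ is nonexpansive and fixes $x^*$. Also, $t_{k+1}=\frac12t_k+\frac12(2\,\mathrm{Prox}-I)(t_k+2r_k)$. With $V_k=|t_k-x^*|^2$, convexity of the squared norm gives

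$$V_{k+1}\le V_k+2\langle t_k-x^*,r_k\rangle+2|r_k|^2.$$

By Lemma 1(a), $\mathbb E_kV_{k+1}\le(1+Ch_k)V_k+Ch_k$ for large $k$. A nonnegative adapted sequence satisfying this with summable $h_k$ converges almost surely (Robbins and Siegmund, 1971).

Apply this to a countable dense set of minimizers. Almost surely, $|t_k-x^*|$ then converges for every minimizer $x^*$. In particular $(t_k)$ has a cluster point, which is critical and hence a minimizer. Taking it as $x^*$ proves convergence.

**Case 2.** Near a Morse–Bott point, let $m(x)$ be the nearest point on the critical manifold, and let $\Pi$ be the tangent projector at $m(x)$. With $n=x-m(x)$,

$$\nabla f(x)=\nabla^2f(m(x))\,n+O(|n|^2),\qquad Dm(x)=\Pi+O(|n|).$$

The Hessian is invertible on the normal space, and $\Pi\nabla^2f(m(x))=0$. So on a small ball $O'$ around the point, $m$ has bounded first and second derivatives, and

$$|x-m(x)|\le C|\nabla f(x)|,\qquad|Dm(x)\nabla f(x)|\le C|\nabla f(x)|^2.\tag{7}$$

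Let $O$ be the concentric open ball of half the radius. Countably many such balls cover all Morse–Bott points, so we may fix one.

For large $k$ with $t_k\in O$, the points $x_k$, $x_{k+1}$ and $t_{k+1}$ lie in $O'$. We have $g_{k+1}=\nabla f(x_{k+1})$ and $x_{k+1}-t_k=2r_k-g_{k+1}$. Taylor's formula, (2), and (7) at $x_{k+1}$ give

$$m(t_{k+1})-m(t_k)=Dm(t_k)r_k+O(|r_k|^2+|g_{k+1}|^2).$$

By Lemma 1(a), $\mathbf 1_{\{t_k\in O\}}Dm(t_k)r_k$ has conditional mean and second moment $O(h_k)$. Its series therefore converges almost surely, by $L^2$ martingale convergence. The remainders are summable by (a). Thus the sum of $m(t_{k+1})-m(t_k)$ over large $k$ with $t_k\in O$ converges. Along those indices, $|t_k-m(t_k)|\le|r_{k-1}|+C|g_k|\to0$.

Let $\bar x\in O$ be a cluster point, and take $\varepsilon$ so small that its $5\varepsilon$-ball lies in $O$. Choose $i$ with $|t_i-\bar x|<\varepsilon$. Take it so large that, from index $i$ on, the partial sums above, the distances $|t_k-m(t_k)|$ for $t_k\in O$, and the steps $|t_{k+1}-t_k|$ are all below $\varepsilon$.

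If $t_i,\dots,t_k\in O$, then $|t_k-t_i|<3\varepsilon$, so $|t_{k+1}-\bar x|<5\varepsilon$ and $t_{k+1}\in O$. By induction the sequence stays in the $5\varepsilon$-ball. Since $\varepsilon$ can be arbitrarily small, $t_k\to\bar x$.

**Case 3.** Put $R_k=\frac12\sum_{j\ge k}|e_j|^2$, and fix $\theta_0\in(\frac1{\beta-1},1)$. By (6), $\mathbb ER_k=O(k^{1-\beta})$ and $\mathbb E|e_k|=O(k^{-\beta/2})$. Jensen's inequality shows that, almost surely, $\sum_kR_k^{\theta_0}<\infty$ and $\sum_k|e_k|<\infty$.

Let $\bar x$ be a cluster point and set $\Psi_k=f(x_k)-f(\bar x)+R_k$. By (3), $\Psi_k-\Psi_{k+1}\ge\frac12|g_{k+1}|^2$. By Lemma 3, $\Psi_k\downarrow0$.

The Łojasiewicz inequality (Bolte et al., 2007; Attouch et al., 2010) provides $\theta,\delta\in(0,1)$ such that
$$(f(x)-f(\bar x))_+^\theta\le C\,\mathrm{dist}(0,\partial f(x))\quad\text{if }|x-\bar x|<\delta\text{ and }f(x)<f(\bar x)+\delta.$$
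We may increase $\theta$ so that $\theta\ge\theta_0$. For large $k$ with $|x_k-\bar x|<\delta$, it follows that $\Psi_k^\theta\le C|g_k|+R_k^\theta$.

Concavity gives $(1-\theta)(\Psi_k-\Psi_{k+1})\le\Psi_k^\theta(\Psi_k^{1-\theta}-\Psi_{k+1}^{1-\theta})$. Combining these bounds with the AM–GM inequality,

$$|g_{k+1}|\le\tfrac12(|g_k|+R_k^\theta)+C(\Psi_k^{1-\theta}-\Psi_{k+1}^{1-\theta}).$$

If $i$ is large and $x_i,\dots,x_K$ lie within $\delta$ of $\bar x$, summation and (2) give

$$\sum_{k=i}^K|x_{k+1}-x_k|\le|g_i|+C\Psi_i^{1-\theta}+\sum_{k\ge i}(R_k^\theta+|e_k|).$$

Choose $i$ so that both the right side and $|x_i-\bar x|$ are below $\delta/2$. By induction the sequence never leaves the $\delta$-ball. It has finite length and therefore converges.

### C.3 Part (c)

Let the unit vector $\omega$ span the line. For any penalty, minimality of $x_k$ along that line gives $\langle\omega,g_k\rangle=0$. Hence $\langle\omega,t_{k+1}-t_k\rangle=\langle\omega,r_k\rangle$.

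Fix $\bar t\in\mathbb R^d$ and put $\Phi(t)=-\cos\langle\omega,t-\bar t\rangle$. On $\{|t_k-\bar t|<\delta\}$ with $\delta\le1$, Taylor's formula and Lemma 1(a) give

$$\mathbb E_k\Phi(t_{k+1})-\Phi(t_k)\ge\tfrac12v_k\cos\delta-C\delta h_k-Ch_k^{3/2},$$

where $C$ depends on $\bar t$ but not on $\delta$. For small $\delta$ and large $k$, this is at least $h_k/4$.

Countably many such balls cover $\mathbb R^d$. By Lemma 4, $(t_k)$ almost surely does not converge. If $(x_k)$ converged, the first step in the proof of Theorem 1(b), which does not involve $\rho$, would give $r_k\to0$. Then $t_k=x_k-r_{k-1}$ would converge as well. ∎

## D Proof of Theorem 3

Put $\Lambda_k=\sum_{j<k}h_j$. Given $U>0$ and a large $K$, let $i=i(K)$ be the largest index with $\Lambda_K-\Lambda_i\ge U$. As $K\to\infty$, we have $i\to\infty$ and eventually $\Lambda_K-\Lambda_i\le U+1$.

At a point $m$ of a critical component $S$, let $\Pi$ and $N$ be the tangent and normal projectors. Set

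$$H=\nabla^2\ell(m),\qquad B=H(\rho I+H)^{-1},\qquad G=I-B.$$

Then $B\Pi=0$. On the normal space, $B$ has eigenvalues $b_j=\lambda_j/(\rho+\lambda_j)<1$, each with the sign of $\lambda_j$.

### D.1 A One-Step Expansion under (N)

The critical set is compact by dissipativity, and it is locally a manifold. So it has finitely many components, each a compact connected manifold on which $\ell$ is constant.

By Theorem 1(b) and (c), $(x_k)$ is almost surely bounded, has vanishing steps, and has only critical cluster points. Its cluster set is therefore connected. Hence $\mathcal E_S$ occurs for exactly one component $S$, and $t_k-x_k\to0$.

Since $\kappa<\rho$, the map $\mathrm{Prox}=(I+\nabla f)^{-1}$ is smooth. The Moreau envelope $F(w)=\min_x\{f(x)+\frac12|x-w|^2\}$ satisfies $\nabla F=I-\mathrm{Prox}$. On $S$ we have $\nabla F=0$ and $\nabla^2F=B$. By (2),

$$t_{k+1}=t_k+r_k-\nabla F(t_k+2r_k).$$

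Near $S$, write $t=m+n$, where $m$ is the nearest point of $S$. Given $\varphi\in C^\infty(S)$ and a smooth field of symmetric matrices $Q=NQN$ on $S$, define

$$\Phi(t)=\varphi(m)+\langle n,Q(m)n\rangle.$$

Extend $\Phi$ to a function in $C_c^\infty(\mathbb R^d)$ using a fixed cutoff equal to one near $S$. Below, $\nabla\varphi$ and $\Delta\varphi$ are the gradient and Laplacian on $S$. We set $\Gamma_\varphi=N(\partial_{\nabla\varphi}B)N$, where $\partial_{\nabla\varphi}$ is the derivative along $S$ in the direction $\nabla\varphi$.

**Lemma 5.** *If $t_k=m+n$ lies in a sufficiently small fixed neighborhood of $S$, then*
$$\begin{aligned}\mathbb E_k\Phi(t_{k+1})-\Phi(t_k)={}&h_k\langle\nabla\varphi,s_0\rangle+\tfrac12v_k\Delta\varphi+\big\langle n,(GQG-Q-\tfrac12\Gamma_\varphi)n\big\rangle\\&+v_k\operatorname{tr}\big(Q(I-2B)^2-2\Gamma_\varphi\big)+O(|n|^3)+o(h_k).\end{aligned}$$
*All fields are evaluated at $m$. The error bounds are deterministic, and uniform for $(\varphi,Q)$ bounded in $C^3$.*

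*Proof.* The function $(n,r)\mapsto\Phi(m+n+r-\nabla F(m+n+2r))$ is smooth and bounded. It therefore differs from its second-order Taylor polynomial at zero by $O(|n|^3+|r|^3)$, uniformly in $m\in S$ and for all $r$. Put

$$w=n+2r,\qquad\ell_1=n+r-Bw=\Pi r+Gn+(I-2B)Nr.$$

Since $\nabla\Phi(m)=\nabla\varphi$ is tangent, the Taylor polynomial is

$$\varphi(m)+\langle\nabla\varphi,r\rangle-\tfrac12\nabla^3F(m)[\nabla\varphi,w,w]+\tfrac12\nabla^2\Phi(m)[\ell_1,\ell_1].$$

By Lemma 1, $\mathbb E_k|r_k|^3=O(h_k^{3/2})$ and $\mathbb E_kr_k=h_ks_0(m)+O(h_k|n|)+o(h_k)$. Replacing $r_k$ by $\zeta_k$ in the two quadratic terms costs $O(h_k|n|+h_k^{3/2})$. These errors have the stated form because $h_k|n|\le|n|^3+h_k^{3/2}$.

For the first quadratic term, note that $\nabla^3F[\nabla\varphi,\cdot,\cdot]=\partial_{\nabla\varphi}B$. Differentiating $B\Pi=0$ along $S$ and multiplying on the left by $\Pi$ gives $\Pi(\partial_{\nabla\varphi}B)\Pi=0$. So $\partial_{\nabla\varphi}B$ has the same trace as $\Gamma_\varphi$. With $r=\zeta_k$,

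$$\mathbb E_k\nabla^3F[\nabla\varphi,w,w]=\langle n,\Gamma_\varphi n\rangle+4v_k\operatorname{tr}\Gamma_\varphi.$$

For the second term, the normal block of $\nabla^2\Phi(m)$ is $2Q$. Its tangent block has trace $\Delta\varphi$, because geodesics of $S$ have normal acceleration and $\nabla\Phi(m)$ is tangent. The mixed block contributes nothing, because $\Pi\zeta_k$ is centered and independent of $N\zeta_k$. Thus

$$\tfrac12\mathbb E_k\nabla^2\Phi[\ell_1,\ell_1]=\tfrac12v_k\Delta\varphi+\langle n,GQGn\rangle+v_k\operatorname{tr}\big(Q(I-2B)^2\big).$$

Subtracting $\Phi(t_k)=\varphi(m)+\langle n,Qn\rangle$ completes the proof. ∎

### D.2 Part (a)

Under (L) the claim is immediate. Under (N), $H$ has constant rank on $S$, and hence constant signature. If $H\succeq0$, then $S$ consists of local minimizers.

Otherwise, let $N_-\ne0$ and $N_+$ be the projectors onto the negative and positive eigenspaces of $H$. They are smooth on $S$. Take $\varphi=0$ and $Q=N_--N_+/(2d)$.

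We have $(1-b)^2>1$ and $(1-2b)^2>1$ for $b<0$, while both are below one for $0<b<1$. By compactness of $S$,
$$GQG-Q\succeq cN,\qquad\operatorname{tr}\big(Q(I-2B)^2\big)\ge\tfrac12.$$
Lemma 5 bounds the drift below by $c|n|^2-C|n|^3+h_k/2-o(h_k)$. Near $S$ and for large $k$, this is at least $h_k/4$. Lemma 4 gives $\Pr(\mathcal E_S)=0$.

### D.3 Part (b) under (N)

Now $0<b_j<1$, so $\|GN\|\le\alpha<1$ on $S$.

**Step 1: the corrector.** Define $Q_\varphi=-\frac12\sum_{j\ge0}G^j\Gamma_\varphi G^j$. It is the unique solution of $GQG-Q=\frac12\Gamma_\varphi$ on the normal space. It is therefore smooth in $m$ and linear in $\nabla\varphi$. This choice cancels the term quadratic in $n$ in Lemma 5.

To evaluate the trace term, use $\sum_{j\ge0}(1-b)^{2j}=1/(b(2-b))$ and

$$\frac{(1-2b)^2}{b(2-b)}+4=\frac{1+4b}{b(2-b)}=-\psi'(b),\qquad\psi(b)=-\tfrac12\log b+\tfrac92\log(2-b).$$

With matrix functions taken on the normal space, this gives

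$$\operatorname{tr}\big(Q_\varphi(I-2B)^2-2\Gamma_\varphi\big)=\tfrac12\operatorname{tr}\big(\Gamma_\varphi\psi'(B)\big)=\tfrac12\,\partial_{\nabla\varphi}\sum_j\psi(b_j).$$

The last equality is the usual formula for the derivative of $\operatorname{tr}\psi(B)$. To apply it, cut $\psi$ off smoothly near zero, which is harmless because the $b_j$ are bounded away from zero.

Substitution shows that $\mathrm e^{\psi(b_j)}=\chi(\lambda_j/\rho)$. Since $v_k=2Th_k+o(h_k)$, Lemma 5 becomes

$$\mathbb E_k\Phi(t_{k+1})-\Phi(t_k)=h_k\mathcal L\varphi(m)+O(|n|^3)+o(h_k),\tag{8}$$

where

$$\mathcal L\varphi=T\Big(\Delta\varphi+\Big\langle\nabla\log\frac{d\pi_S}{d\mathrm{vol}_S},\nabla\varphi\Big\rangle\Big).$$

This is a weighted Laplacian on a compact connected manifold. We use the standard properties of its heat semigroup $P_\nu$ (Grigor'yan, 2009). For smooth $\varphi$, the function $P_\nu\varphi(m)$ is smooth on $[0,\infty)\times S$, solves $\partial_\nu P_\nu\varphi=\mathcal LP_\nu\varphi$, and tends uniformly to $\pi_S(\varphi)$ as $\nu\to\infty$.

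**Step 2: the normal component.** Fix $\varphi\in C_c^\infty(\mathbb R^d)$, which we also restrict to $S$, and fix $\varepsilon>0$. Choose $U$ so that $|P_\nu\varphi-\pi_S(\varphi)|\le\varepsilon$ for all $\nu\ge U$. From now on, constants may depend on $\varphi$ and $U$.

For small $\delta>0$, let $k^*$ be the first $k\ge i(K)$ with $\mathrm{dist}(t_k,S)>\delta$. For $i\le k<k^*$, write $t_k=m_k+n_k$. Lemma 5 for the pair $(0,N)$ bounds the drift of a bounded function above by $-c|n_k|^2+Ch_k$. Summing up to $K\wedge k^*$ gives

$$\mathbb E\sum_{i\le k<K\wedge k^*}|n_k|^2\le C,\tag{9}$$

with $C$ independent of $\delta$ and $K$.

**Step 3: comparison with the semigroup.** For $i\le k\le K$, let $\varphi_k=P_{\Lambda_K-\Lambda_k}\varphi$. Let $\Phi_k$ be the test function built from $(\varphi_k,Q_{\varphi_k})$. These pairs are uniformly bounded in $C^3$, and

$$\varphi_{k+1}-\varphi_k=-h_k\mathcal L\varphi_{k+1}+O(h_k^2),\qquad Q_{\varphi_{k+1}}-Q_{\varphi_k}=O(h_k).$$

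Apply (8) to $\Phi_{k+1}$ and use $h_k|n_k|^2\le|n_k|^3+h_k^3$. On $\{k<k^*\}$ we obtain

$$|\mathbb E_k\Phi_{k+1}(t_{k+1})-\Phi_k(t_k)|\le C\delta|n_k|^2+o(h_k).$$

Choose a fixed $j$ and $\mathcal E'\in\mathcal F_j$ with $\Pr(\mathcal E\triangle\mathcal E')\le\delta$. Once $i\ge j$, telescoping and (9) give

$$\big|\mathbb E\,\mathbf 1_{\mathcal E'}\big(\Phi_{K\wedge k^*}(t_{K\wedge k^*})-\Phi_i(t_i)\big)\big|\le C\delta+o(1).$$

Replacing $\mathcal E'$ by $\mathcal E$ costs at most $C\delta$.

Almost surely on $\mathcal E\subseteq\mathcal E_S$, we have $k^*=\infty$ for all large $K$, and $n_i,n_K\to0$. Hence, on $\mathcal E$, $\Phi_K(t_K)-\varphi(x_K)\to0$ and $\limsup_K|\Phi_i(t_i)-\pi_S(\varphi)|\le\varepsilon$. Bounded convergence yields

$$\limsup_K\big|\mathbb E\,\mathbf 1_{\mathcal E}\big(\varphi(x_K)-\pi_S(\varphi)\big)\big|\le\varepsilon+C\delta.$$

Let $\delta\to0$ and then $\varepsilon\to0$.

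### D.4 Part (b) under (L)

Here $S$ is affine and $B$ is constant, so $\pi_S\propto p^{1/T}\mathrm{vol}_S$. Fix $x^*\in S$ and $\alpha\in(0,1)$ with $\|GN\|\le\alpha$. Since $g_{k+1}=B(t_k+2r_k-x^*)$, the decomposition $t_k=m_k+n_k$ obeys

$$m_{k+1}=m_k+\Pi r_k,\qquad n_{k+1}=Gn_k+(I-2B)Nr_k.$$

**Step 1: moments.** Let $V_k=|t_k-x^*|^2=|m_k-x^*|^2+|n_k|^2$. From $|n_{k+1}|\le\alpha|n_k|+|r_k|$ we get

$$|n_{k+1}|^2\le\alpha|n_k|^2+|r_k|^2/(1-\alpha).\tag{10}$$

Dissipativity at the point $m_k-x^*$ and the Lipschitz bound on $s_0$ give
$$\langle m_k-x^*,s_0(t_k)\rangle\le-c|m_k-x^*|^2+C(1+|n_k|^2).$$
Combining this with (10) and Lemma 1(a) and (c), for large $k$,

$$\begin{aligned}\mathbb E_kV_{k+1}&\le(1-2ch_k)|m_k-x^*|^2+(\alpha+Ch_k)|n_k|^2+o(h_k)V_k+Ch_k\\&\le(1-ch_k)V_k+Ch_k.\end{aligned}$$

Thus $\sup_k\mathbb EV_k<\infty$, and so $\mathbb E|r_k|^2=O(h_k)$. By (10), $n_k\to0$ in $L^2$. Hence $x_k-m_k\to0$ in $L^2$. This settles the case where $S$ is a point, so assume $\dim S\ge1$.

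**Step 2: coupling.** By adding independent Brownian bridges, construct a Brownian motion $W$ whose increment over $[\Lambda_k,\Lambda_{k+1}]$ is $W^{(k)}=\sqrt{h_k/v_k}\,\zeta_k$. Its increments after time $\Lambda_i$ are independent of $\mathcal F_i$. On $S$, solve

$$dY_\nu=\Pi s_0(Y_\nu)\,d\nu+\sqrt{2T}\,\Pi\,dW_\nu,\qquad Y_{\Lambda_i}=m_i.$$

This diffusion has a smooth dissipative drift, nondegenerate additive noise on $S$, and invariant law $\pi_S$. Such a diffusion has bounded second moments and is geometrically ergodic (Mattingly et al., 2002, Section 4). That is, for $|\varphi|\le1$,

$$\big|\mathbb E_i\varphi(Y_{\Lambda_K})-\pi_S(\varphi)\big|\le C\mathrm e^{-c(\Lambda_K-\Lambda_i)}(1+|m_i|^2).\tag{11}$$

For $i\le k\le K$, write

$$m_k-Y_{\Lambda_k}=\Pi\sum_{j=i}^{k-1}\Big[h_j\big(s_0(m_j)-s_0(Y_{\Lambda_j})\big)+\epsilon_j+\big(\sqrt{v_j/h_j}-\sqrt{2T}\big)W^{(j)}\Big],$$

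where

$$\epsilon_j=\big(r_j-\zeta_j-h_js_0(t_j)\big)+h_j\big(s_0(t_j)-s_0(m_j)\big)+\int_{\Lambda_j}^{\Lambda_{j+1}}\big(s_0(Y_{\Lambda_j})-s_0(Y_\nu)\big)\,d\nu.$$

Each of the three terms of $\epsilon_j$ is $o(h_j)$ in $L^2$. This follows respectively from Lemma 1(c), from Step 1, and from $\|Y_\nu-Y_{\Lambda_j}\|_{L^2}=O(\sqrt{h_j})$. The Gaussian terms are independent, and their sum has $L^2$ norm $o(1)\sqrt{U+1}$. The discrete Gronwall inequality gives

$$\|m_K-Y_{\Lambda_K}\|_{L^2}\le o(1)\,\mathrm e^{M_0(U+1)}\to0\qquad(K\to\infty).$$

Let $\varphi$ be Lipschitz with $|\varphi|\le1$, and let $\mathcal E\in\mathcal F_j$ for a fixed $j$. By (11) and Step 1,
$$\limsup_K\big|\mathbb E\,\mathbf 1_{\mathcal E}\big(\varphi(x_K)-\pi_S(\varphi)\big)\big|\le C\mathrm e^{-cU},$$
with $C$ independent of $U$. Let $U\to\infty$. A general event $\mathcal E$ is handled by approximating it with events in $\bigcup_j\mathcal F_j$.

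### D.5 Part (c)

Let $O$ be an open ball meeting $S$, and fix $j$. Suppose that $\mathcal E=\mathcal E_S\cap\{x_k\notin O\text{ for all }k\ge j\}$ has positive probability. Part (b) and the portmanteau theorem give

$$0<\pi_S(O)\le\liminf_k\Pr(x_k\in O\mid\mathcal E)=0,$$

a contradiction. Taking the union over all $j$ and all rational balls proves (c). ∎

### D.6 Proof of Corollary 1

For $T=1$, the measure $\pi_S$ is the normalized restriction of $p$ to $\{x:Ax=y\}$, which is the posterior. By Theorem 3(b) and dominated convergence, $(x_\natural,x_k)$ converges in law to $(x_\natural,x')$, where $x'$ is a conditionally independent posterior draw.

For any estimator $\hat x$, the event $|x'-x_\natural|\ge2\varepsilon$ forces $|x'-\hat x(y)|\ge\varepsilon$ or $|x_\natural-\hat x(y)|\ge\varepsilon$. These two events have the same probability, because $(x',y)$ and $(x_\natural,y)$ have the same law. The portmanteau theorem for closed sets gives the bound. ∎
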